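# On the Jacobian asymmetry tolerated by a derivative-free diagonal quasi-Newton algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The algorithm `dfnwt` of Mohammad, Awwal, Abubakar and Ben Musa divides the residual by clipped componentwise secant quotients and backtracks on the residual norm. On coupled systems its directions can point uphill. We determine how nonsymmetric a positive definite Jacobian may be before this failure can become permanent. Suppose that the system is $C^1$ and that, on a bounded level set, the numerical range of its Jacobian lies in the region $\operatorname{Re}z\ge\mu$, $|\operatorname{Im}z|\le a+b\sqrt{\operatorname{Re}z-\mu}$. If $\mu-2a/\pi-b^2/4$ exceeds the lower clipping bound, the unmodified algorithm converges R-linearly to a root. This threshold is sharp when the dimension is unrestricted. If $\mu<2a/\pi+b^2/4$, with the scaling $0<\mu<1$, then for every sufficiently small lower clipping bound some linear system in the class leads the algorithm to a non-root from an open set of initial points. The same failure occurs for every concave bound on $|\operatorname{Im}z|$ that is not of at most square-root growth.

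**Keywords:** Nonlinear equations, derivative-free methods, diagonal secant updates, numerical range, global convergence

**Mathematics Subject Classification:** 65H10, 90C53, 15A60

## 1. Introduction

We are concerned with solving

$$g(x)=0, \tag{1}$$

where $g:\mathbb R^n\to\mathbb R^n$ is continuously differentiable, but its Jacobian $J$ is not available. For separable and almost separable $g$, Mohammad et al. [10] proposed the algorithm `dfnwt`. Its direction is $p_k=-D_k^{-1}g(x_k)$, where the diagonal matrix $D_k$ consists of secant quotients clipped to an interval $[\underline d,\overline d]$. Their convergence theorem assumes that

$$\|(D_k-J(x_k))p_k\|\le r\|g(x_k)\|\quad\text{for all }k,\qquad r<1. \tag{2}$$

This is a hypothesis on the run rather than on the problem. It makes every $p_k$ a descent direction for $\|g\|^2$, and it can fail for a positive definite linear system in two variables (Remark 2.3).

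Related methods avoid this difficulty in different ways. The spectral residual method [7] uses a scalar in place of $D_k$, so a positive definite Jacobian guarantees descent. Diagonal secant methods for minimization [5, 9] measure progress by an objective function, for which every positive diagonal scaling gives descent. Li and Yuan [9] also bound the error of the quotients under restrictions on row coupling. The diagonal method of [11] handles general monotone equations, but adds a hyperplane projection and uses another line search. The closest results in spirit are those of Griewank [4] and Li and Fukushima [8], where Broyden-like updates recover from non-descent directions by learning from short steps. Their arguments use a full matrix that can learn the Jacobian, which a diagonal matrix cannot do on a coupled problem.

In this paper, we ask how much asymmetry of the Jacobian `dfnwt` can recover from. The answer is expressed through the numerical range $\mathcal W(A)=\{v^*Av: v\in\mathbb C^n,\ \|v\|=1\}$ and the regions

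$$\mathcal R(\mu,a,b)=\big\{z\in\mathbb C:\ \operatorname{Re}z\ge\mu,\ \ |\operatorname{Im}z|\le a+b\sqrt{\operatorname{Re}z-\mu}\big\},\qquad a,b\ge0 .$$

Here $a$ allows a bounded skew part, and $b$ allows a skew part of convection type. For Jacobians with numerical range in this region, the threshold is

$$\mu=\frac{2a}{\pi}+\frac{b^2}{4}. \tag{3}$$

If $\mu$ exceeds the right side by more than $\underline d$, the algorithm converges from every initial point, without separability and without (2) (Theorem 3.3). If $\mu$ is below the right side, $0<\mu<1$ and $\underline d$ is small enough, it fails on a linear system of sufficiently large dimension (Theorem 4.3). The restriction $\mu<1$ fixes a scale, and (3) is invariant under multiplication of $g$ by a positive constant.

The proofs start from the observation that, when the line search stalls and $\underline d$ is small, the clipped update acts like a threshold network. Symmetric threshold networks have period at most two, by a theorem of Goles and Olivos [3]. We do not use that theorem, but it suggested pairing consecutive directions. Our counterexamples are longer cycles, built from their matrices of inner products in the spirit of performance estimation [2].

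Section 2 contains a Fourier inequality and recalls the algorithm. Section 3 proves convergence, Section 4 constructs the counterexamples, and Section 5 concludes. Superscripts denote components, $g_k=g(x_k)$, and $\mathrm i$ is the imaginary unit. Norms are Euclidean or spectral, and arithmetic is exact.

## 2. Preliminaries and Algorithm

We use the following standard facts [6, Chapter 1]. The set $\mathcal W(A)$ is compact and convex, and $\mathcal W(A+B)\subseteq\mathcal W(A)+\mathcal W(B)$. The numerical range of $A\oplus B$ is the convex hull of $\mathcal W(A)\cup\mathcal W(B)$. The numerical range of a normal matrix is the convex hull of its eigenvalues.

The constants in (3) come from the next inequality.

**Lemma 2.1** *Let $M$ be a real matrix with $\mathcal W(M)\subseteq\mathcal R(m,a,b)$, where $m\ge0$. If $u_0,\dots,u_j\in\mathbb R^n$ have pairwise nonnegative inner products, then*

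$$\sum_{k=0}^{j-1}\langle u_k+u_{k+1},Mu_k\rangle+\langle u_j,Mu_j\rangle\ \ge\ \Big(m-\frac{2a}{\pi}-\frac{b^2}{4}\Big)\sum_{k=0}^{j}\|u_k\|^2. \tag{4}$$

**Proof** Put $U(\theta)=\sum_{k=0}^ju_ke^{\mathrm ik\theta}$. The left side of (4) equals

$$\frac1{2\pi}\int_{-\pi}^{\pi}\operatorname{Re}\big[(1+e^{\mathrm i\theta})\,U(\theta)^*MU(\theta)\big]\,d\theta .$$

Let $z\in\mathcal R(m,a,b)$ and $t=\sqrt{\operatorname{Re}z-m}$. Since $bt|\sin\theta|\le t^2(1+\cos\theta)+\frac{b^2}4(1-\cos\theta)$,

$$\begin{aligned}
\operatorname{Re}[(1+e^{\mathrm i\theta})z]&\ge(1+\cos\theta)(m+t^2)-|\sin\theta|(a+bt)\\
&\ge m(1+\cos\theta)-a|\sin\theta|-\tfrac{b^2}{4}(1-\cos\theta)=:\psi(\theta).
\end{aligned}$$

Thus the left side of (4) is at least $\frac1{2\pi}\int\psi\|U\|^2d\theta$. The Fourier series of $|\sin\theta|$ gives

$$\psi(\theta)=\Big(m-\frac{2a}\pi-\frac{b^2}4\Big)+\Big(m+\frac{b^2}4\Big)\cos\theta+\frac{4a}{\pi}\sum_{l\ge1}\frac{\cos2l\theta}{4l^2-1}.$$

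This series converges uniformly, and its nonconstant terms have nonnegative coefficients. Moreover,

$$\frac1{2\pi}\int_{-\pi}^{\pi}\cos(l\theta)\|U(\theta)\|^2d\theta=\sum_k\langle u_k,u_{k+l}\rangle\ge0 .$$

Discarding the nonconstant terms proves (4). ■

We now state the method of [10], without any change.

> **Algorithm 1** (`dfnwt`)
>
> **Input:** $x_0\in\mathbb R^n$, $\rho,\delta\in(0,1)$, $0<\underline d<1\le\overline d$, and numbers $\varpi_k>0$ with $\varpi:=\sum_k\varpi_k<\infty$. Put $D_0=I$ and $k=0$.
>
> **Step 1:** Stop if $g_k=0$. Otherwise put $p_k=-D_k^{-1}g_k$.
>
> **Step 2:** Take as $\alpha_k$ the first $\alpha\in\{1,\rho,\rho^2,\dots\}$ with
> $$\|g(x_k+\alpha p_k)\|^2\le(1+\varpi_k)\|g_k\|^2+\delta\alpha^2\langle g_k,p_k\rangle. \tag{5}$$
> Put $s_k=\alpha_kp_k$, $x_{k+1}=x_k+s_k$ and $y_k=g_{k+1}-g_k$.
>
> **Step 3:** Form the diagonal matrix $D_{k+1}$ with entries
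> $$d_{k+1}^i=\begin{cases}\max\{\min\{y_k^i/s_k^i,\overline d\},\underline d\},& s_k^i\ne0,\\ 1,& s_k^i=0.\end{cases} \tag{6}$$
>
> **Step 4:** Increase $k$ by one and return to Step 1.

**Remark 2.2** Step 2 terminates because $g$ is continuous and $\varpi_k\|g_k\|^2>0$. All entries of $D_k$ lie in $[\underline d,\overline d]$, and we call such diagonal matrices *admissible*. Hence

$$\|p_k\|\le\|g_k\|/\underline d,\qquad \|g_{k+1}\|^2\le\exp\big(\varpi_k-\delta\alpha_k^2/\overline d\big)\|g_k\|^2. \tag{7}$$

In particular, the iterates stay in $\Omega=\{x:\|g(x)\|\le G\}$, where $G=e^{\varpi/2}\|g_0\|$.

**Remark 2.3** Ascent directions occur on very simple problems. Take the parameters $\delta=10^{-4}$, $\underline d=10^{-10}$, $\overline d=10^{10}$ of [10], and

$$g(x)=Ax,\qquad A=\tfrac18\begin{pmatrix}2&-1\\-1&2\end{pmatrix},\qquad x_0=(16,24)^T .$$

Then $g_0=(1,4)^T$, $\alpha_0=1$, $g_1=(5/4,25/8)^T$ and $D_1=\operatorname{diag}(\underline d,7/32)$. Therefore $\langle g_1,Ap_1\rangle=\frac{25}{256\underline d}-\frac{125}{14}>0$, and (2) fails.

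## 3. Convergence Results

Throughout this section we suppose that the algorithm does not stop at a root, and we impose the following conditions.

**Assumption A**

i. The map $g$ is continuously differentiable on $\mathbb R^n$, and $\Omega$ is bounded.

ii. $\mathcal W(J(x))\subseteq\mathcal R(\mu,a,b)$ for every $x\in\Omega$.

iii. $\gamma:=\mu-\dfrac{2a}{\pi}-\dfrac{b^2}{4}-\underline d>0$.

If the inclusion in (ii) holds on all of $\mathbb R^n$, then $\|g(x)-g(x_0)\|\ge\mu\|x-x_0\|$, so $\Omega$ is bounded for every $x_0$.

We write

$$H_k=D_k^{-1},\qquad A_k=\int_0^1J(x_k+ts_k)\,dt,\qquad \beta=\underline d/\overline d,\qquad \sigma=1/\underline d+1/\overline d .$$

The first lemma shows what the update records when a direction fails to descend.

**Lemma 3.1** *For every $k$, the vectors $u=H_kg_k$ and $v=H_{k+1}g_k$ satisfy*

$$\langle u+v,(A_k-\underline dI)u\rangle\le\sigma\langle g_k,A_ku\rangle-2\sqrt\beta\,\langle g_k,u\rangle. \tag{8}$$

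**Proof** We compare the $i$th summands of the two sides. If $g_k^i=0$, both vanish. Otherwise $s_k^i\neq0$, and $y_k=A_ks_k$ gives

$$q:=y_k^i/s_k^i=(A_ku)^i/u^i .$$

Put $d=d_{k+1}^i$ and $e=\sigma-1/d_k^i-1/d$. After division by $g_k^iu^i>0$, the required inequality reads

$$e\,(q-\underline d)+\sigma\underline d\ge2\sqrt\beta .$$

If $q<\underline d$, then $d=\underline d$ and $e=1/\overline d-1/d_k^i\le0$. If $q>\overline d$, then $d=\overline d$ and $e=1/\underline d-1/d_k^i\ge0$. In the remaining case $q=d$. So $e(q-d)\ge0$ always. Since also $e\ge1/\overline d-1/d$ and $d\ge\underline d$, we obtain

$$e(q-\underline d)+\sigma\underline d\ \ge\ \Big(\frac1{\overline d}-\frac1d\Big)(d-\underline d)+1+\beta=\frac d{\overline d}+\frac{\underline d}{d}\ \ge\ 2\sqrt\beta .\qquad■$$

The case $q<\underline d$ relies on a particular feature of (6): a negative quotient is replaced by $\underline d$, so that this component receives the largest admissible scaling.

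Let $L=\max_\Omega\|J\|$ and $\kappa=L/\gamma>1$, and put

$$K=\big\lfloor\kappa\ln(\kappa/\beta^2)\big\rfloor+1 .$$

**Lemma 3.2** *Under Assumption A, there is $\bar\alpha>0$ such that any $K$ consecutive iterations include one with $\alpha_k\ge\bar\alpha$.*

**Proof** Let $\varepsilon\in(0,1)$, to be fixed below in terms of $L,\underline d,\overline d$. By compactness, there is $r>0$ such that $\|J(x')-J(x)\|\le\varepsilon$ whenever $x\in\Omega$ and $\|x'-x\|\le r$. Choose $\bar\alpha>0$ with

$$\bar\alpha\le\rho\varepsilon,\qquad K\bar\alpha G\le\rho\,\underline d\,r,\qquad \big(1+(L+1)\bar\alpha/\underline d\big)^K\le1+\varepsilon .$$

Suppose that $\alpha_k<\bar\alpha$ for $m\le k<m+K$. For these $k$, put

$$A=J(x_m),\qquad t_k=\alpha_k/\rho<\varepsilon,\qquad B_k=\int_0^1J(x_k+t\,t_kp_k)\,dt .$$

By (7), the segments $[x_k,x_k+t_kp_k]$ lie within distance $r$ of $x_m$. Hence $A_k$ and $B_k$ are within $\varepsilon$ of $A$. It follows that $\|y_k\|\le(L+1)\bar\alpha\|g_k\|/\underline d$, and therefore

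$$\|A_k-A\|\le\varepsilon,\qquad\|B_k-A\|\le\varepsilon,\qquad\|g_k-g_m\|\le\varepsilon\|g_m\|. \tag{9}$$

The trial step $t_k$ was rejected, and $g(x_k+t_kp_k)=g_k-t_kB_kH_kg_k$. Expanding the negation of (5) gives

$$2\langle g_k,B_kH_kg_k\rangle<t_k\big(\|B_kH_kg_k\|^2+\delta\langle g_k,H_kg_k\rangle\big). \tag{10}$$

Define $u_j=H_{m+j}\,g_m$ for $0\le j\le K$. Below, $C_1$ and $C_2$ depend only on $L,\underline d,\overline d$. From (9), (10) and $\|H_k\|\le1/\underline d$ we get

$$\langle g_k,A_kH_kg_k\rangle\le C_1\varepsilon\|g_m\|^2 .$$

Insert this in (8), and use (9) to replace $g_k$ by $g_m$ and $A_k$ by $A$ in the remaining terms. The result is

$$\langle u_j+u_{j+1},(A-\underline dI)u_j\rangle\le\big(C_2\varepsilon-2\sqrt\beta/\overline d\big)\|g_m\|^2,\qquad0\le j<K .$$

We fix $\varepsilon$ so that the right side is nonpositive.

The vectors $u_j$ are positive diagonal scalings of one vector, so their inner products are nonnegative. Apply Lemma 2.1 to $M=A-\underline dI$, whose numerical range lies in $\mathcal R(\mu-\underline d,a,b)$. With $\Sigma_j=\sum_{l=0}^j\|u_l\|^2$, it gives

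$$\gamma\Sigma_j\le\langle u_j,Mu_j\rangle\le L\|u_j\|^2=L(\Sigma_j-\Sigma_{j-1}),\qquad1\le j\le K .$$

Thus $\Sigma_{j-1}\le e^{-1/\kappa}\Sigma_j$, and

$$\|u_0\|^2\le e^{-K/\kappa}\Sigma_K\le\kappa e^{-K/\kappa}\|u_K\|^2<\beta^2\|u_K\|^2 .$$

This contradicts $\|u_0\|\ge\|g_m\|/\overline d$ and $\|u_K\|\le\|g_m\|/\underline d$. ■

**Theorem 3.3** *Under Assumption A, the iterates of Algorithm 1 converge R-linearly to a solution of (1), and*

$$\|g_k\|^2\le\exp\Big(\varpi-\frac{\delta\bar\alpha^2}{\overline d}\Big\lfloor\frac kK\Big\rfloor\Big)\|g_0\|^2\qquad\text{for all }k\ge0. \tag{11}$$

**Proof** Multiply the residual inequalities in (7) and apply Lemma 3.2 to each block of $K$ iterations. This gives (11). Since $\|s_k\|\le\|g_k\|/\underline d$, the steps are bounded by a decreasing geometric sequence. So $x_k$ converges R-linearly, and its limit is a root by continuity. ■

The constants $K$ and $\bar\alpha$ depend only on $L$, $\gamma$, $G$, the modulus of continuity of $J$ and the parameters of the algorithm. The dimension does not enter separately.

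**Corollary 3.4** *Algorithm 1 converges R-linearly to a root from every initial point in each of the following cases.*

*(a) The map $g$ is $C^1$, the symmetric part of $J(x)$ is at least $\mu I$ for all $x$, and its skew part has norm at most $a<\frac\pi2(\mu-\underline d)$ for all $x$.*

*(b) The map $g$ is the convection–diffusion–reaction system*

$$g^i(x)=\frac{2x^i-x^{i-1}-x^{i+1}}{h^2}+b\,\frac{x^{i+1}-x^{i-1}}{2h}+f_i(x^i),\qquad x^0=x^{n+1}=0,$$

*where $h>0$ and $n$ are arbitrary, $b\ge0$, $f_i\in C^1(\mathbb R)$, $f_i'\ge\mu$ and $b^2<4(\mu-\underline d)$.*

**Proof** In case (a), $\mathcal W(J(x))\subseteq\mathcal R(\mu,a,0)$. In case (b), take a complex unit vector $v$, set $v^0=v^{n+1}=0$, and let $t=h^{-1}\big(\sum_{i=0}^n|v^{i+1}-v^i|^2\big)^{1/2}$. The convection matrix is skew, so $\operatorname{Re}v^*Jv\ge t^2+\mu$. Each central difference is the mean of two one-sided differences, so $|\operatorname{Im}v^*Jv|\le bt$. Hence $\mathcal W(J(x))\subseteq\mathcal R(\mu,0,b)$. ■

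The condition in (b) is independent of the mesh, although the norm of the skew part is of order $b/h$.

## 4. Counterexamples

We now show that (3) cannot be improved. Fix $0<\mu<1$ and a continuous concave function $\varphi:[0,\infty)\to[0,\infty)$ that is not identically zero. Such a function is nondecreasing, and it is positive on $(0,\infty)$. Put

$$\mathcal O=\{z\in\mathbb C:\ \operatorname{Re}z>\mu,\ \ |\operatorname{Im}z|<\varphi(\operatorname{Re}z-\mu)\}.$$

This set is open and convex, contains $1$, and satisfies $\mathcal O+[0,\infty)=\mathcal O$.

We say that a real $n\times n$ matrix $A$ has an *ascent cycle* if there are a vector $w$ with positive entries and diagonal $0$–$1$ matrices $E_l$, $l\in\mathbb Z_N$, such that for all $l$ and $i$,

$$\langle w,AE_lw\rangle<0,\qquad (AE_lw)^i\ \begin{cases}<0,&\text{if }(E_{l+1})_{ii}=1,\\ >0,&\text{if }(E_{l+1})_{ii}=0.\end{cases} \tag{12}$$

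Such a cycle can capture the algorithm, despite its initialization $D_0=I$ and the slack $\varpi_k$.

**Lemma 4.1** *Let $A$ be nonsingular and have an ascent cycle. There is $d_*>0$ with the following property. For all parameters of Algorithm 1 with $\underline d<d_*$, and every $\varepsilon>0$, there are $m\ge1$ and a matrix $\tilde A$ with $\|\tilde A-A\oplus I_m\|<\varepsilon$ such that, for $g(x)=\tilde Ax$, the iterates converge to a non-root from a nonempty open set of initial points.*

**Proof** Consider triples $(B,z,\Delta)$ of equal order, where $B$ is a matrix, $z$ is a vector without zero entries, and $\Delta$ is admissible. Call the triple *$k$-trapped* if there is $\eta>0$ such that the following holds for every $m\ge0$. Whenever

$$\|\tilde B-B\oplus I_m\|\le\eta,\qquad\|g_k-(z,0)\|\le\eta,$$

and $D_k$ is admissible with leading block within $\eta$ of $\Delta$, the algorithm for $g(x)=\tilde Bx$, run from iteration $k$ onwards, converges to a non-root.

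*Step 1: a triple that is trapped at a late iteration.* Choose $\tau>0$ so that all the quantities in (12) have absolute value at least $2\tau$. Suppose that

$$\|\tilde A-A\oplus I_m\|\le\eta,\qquad\|g_k-(w,0)\|\le2\eta,$$

and that the leading block of $F_k=\underline dD_k^{-1}$ is within $\eta$ of $E_l$. Since $\|F_k\|\le1$, we have $\|F_kg_k-(E_lw,0)\|\le(2+\|w\|)\eta$. We can therefore fix $\eta<\frac12\min_iw^i$, depending only on $A$ and its cycle, so that

$$\|\tilde AF_kg_k-(AE_lw,0)\|\le\tau,\qquad\langle g_k,\tilde AF_kg_k\rangle\le-\tau. \tag{13}$$

For $i\le n$, the secant quotient is $(\tilde AF_kg_k)^i/(F_kg_k)^i$, and its denominator lies in $(0,2\|w\|]$. If $(E_{l+1})_{ii}=1$, the quotient is negative and $d_{k+1}^i=\underline d$. Otherwise

$$d_{k+1}^i\ge c:=\min\{1,\tau/(2\|w\|)\}.$$

Put $d_*=c\eta$. For $\underline d<d_*$, the leading block of $F_{k+1}$ is then within $\eta$ of $E_{l+1}$.

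Next, $p_k=-F_kg_k/\underline d$, so (13) and (5) give

$$\|g_k\|^2+2\tau\alpha_k/\underline d\le\|g_{k+1}\|^2\le(1+\varpi_k)\|g_k\|^2 .$$

Hence $\|s_k\|+\|y_k\|\le C\varpi_k$, with $C$ depending only on $A$ and its cycle. Choose $k_0\ge1$ with $C\sum_{k\ge k_0}\varpi_k\le\eta$. Suppose that $\|g_{k_0}-(w,0)\|\le\eta$ and that the leading block of $F_{k_0}$ is within $\eta$ of $E_0$. By induction, the hypotheses above then hold for all $k\ge k_0$, with $l=k-k_0$. The steps are summable, and the limiting residual is within $2\eta$ of $(w,0)$, so it is nonzero.

Let $\Delta=\underline dE_0+(I-E_0)$. Since $\|\underline d\Delta^{-1}-E_0\|\le\underline d<\eta$, the triple $(A,w,\Delta)$ is $k_0$-trapped, with a possibly smaller constant.

*Step 2: moving one iteration back.* Let $(B,z,\Delta)$ be $k$-trapped with constant $\eta$, where $k\ge1$. Choose a diagonal matrix $Q$ with entries in $(\underline d,\overline d)\setminus\{1\}$ and $\|Q-\Delta\|<\eta$. Put

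$$\zeta=(I-Q)^{-1}z,\qquad z'=\begin{pmatrix}\zeta\\T\end{pmatrix},\qquad B'=\begin{pmatrix}B&(Q-B)\zeta/T\\0&1\end{pmatrix}.$$

Then $B'z'=(Q\zeta,T)$ and $z'-B'z'=(z,0)$. Take $T>0$ so large that $\|B'-B\oplus I_1\|<\eta$ and $\|z\|^2<(1-\delta)\|z'\|^2$.

For the matrix $B'$, residual $z'$ and diagonal matrix $I$, the unit step satisfies (5) strictly. It produces the residual $(z,0)$, and its leading secant quotients are the entries of $Q$. Now perturb these data by $\eta'$ as in the definition of a trapped triple. The direction differs from $-(z',0)$ by $O(\eta')$, uniformly in the number of added coordinates, because admissible matrices have inverses of norm at most $1/\underline d$. Since $\zeta$ has no zero entry, the leading quotients also change by $O(\eta')$. For small $\eta'$, the unit step is still accepted and the new state meets the conditions for $(B,z,\Delta)$. So $(B',z',I)$ is $(k-1)$-trapped.

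Apply Step 2 a total of $k_0$ times, with $T$ sufficiently large each time. This gives a $0$-trapped triple $(\tilde A,\tilde z,I)$ with $\|\tilde A-A\oplus I_{k_0}\|<\varepsilon$ and $\det\tilde A=\det A\neq0$. All initial points near $\tilde A^{-1}\tilde z$ have the required property. ■

The next lemma reduces the construction of ascent cycles to inequalities between inner products.

**Lemma 4.2** *Let $N\ge2$, and let $Z$ be a real $N\times N$ matrix with $\mathcal W(Z)\subset\mathcal O$. Let $v_l$, $l\in\mathbb Z_N$, be a basis of $\mathbb R^N$ consisting of $0$–$1$ vectors. Suppose that $\Gamma_{kl}=\langle v_k,Zv_l\rangle$ satisfies*

$$|\Gamma_{kl}|<-\Gamma_{l+1,l}\qquad\text{whenever }k\ne l+1. \tag{14}$$

*Then some real matrix $A$ of order $2^N$ with $\mathcal W(A)\subset\mathcal O$ has an ascent cycle.*

**Proof** Index the coordinates by the subsets $S\subseteq\mathbb Z_N$, and let $(E_k)_{SS}=1$ exactly when $k\in S$. The $N$ sets $\{k:v_k^i=1\}$ are distinct, because the $v_k$ form a basis. Put $w^S=1$ on these sets and $w^S=\varepsilon>0$ on all others. The vectors $u_k=E_kw$ are linearly independent, and

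$$\langle u_k,u_l\rangle\to\langle v_k,v_l\rangle\qquad\text{as }\varepsilon\to0. \tag{15}$$

Fix $l$. Put $c_-=-\Gamma_{l+1,l}$ and choose $c_+$ with $\max_{k\ne l+1}|\Gamma_{kl}|<c_+<c_-$. For $k\ne l+1$, let

$$r_k=\frac{c_-+\Gamma_{kl}}{c_++c_-}\in(0,1).$$

Define two probability distributions on the subsets of $\mathbb Z_N$. Under $P_+$, the element $l+1$ is absent and each other $k$ is present independently with probability $r_k$. Under $P_-$, the element $l+1$ is present and each other $k$ is present independently with probability $1-r_k$. Define the vector $f_l$ by

$$w^Sf_l^S=c_+P_+(S)-c_-P_-(S).$$

Then $f_l^S<0$ if $l+1\in S$, and $f_l^S>0$ otherwise. Summing over all $S$, and over the sets $S$ containing $k$, gives

$$\langle w,f_l\rangle=c_+-c_-<0,\qquad\langle u_k,f_l\rangle=\Gamma_{kl}\quad\text{for every }k .$$

So any matrix with $Au_l=f_l$ for all $l$ satisfies (12).

Use real orthonormal coordinates adapted to the span of the $u_l$ and its orthogonal complement. The equations $Au_l=f_l$ prescribe the first block column $\binom{Z'}{C}$ of $A$, and

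$$\mathcal W(Z')=\Big\{\frac{\xi^*\Gamma\xi}{\|\sum_k\xi^ku_k\|^2}:\ \xi\in\mathbb C^N,\ \|\xi\|=1\Big\}.$$

By (15), these quotients converge uniformly to points of $\mathcal W(Z)$. Fix $\varepsilon$ so small that $\mathcal W(Z')\subset\mathcal O$, and then $t>0$ so small that $\mathcal W(Z'-tI)\subset\mathcal O$. The matrix

$$A=\begin{pmatrix}Z'-tI&0\\0&I\end{pmatrix}+\frac1t\begin{pmatrix}tI\\C\end{pmatrix}\begin{pmatrix}tI&C^T\end{pmatrix}$$

has the prescribed first block column. The first summand has numerical range in $\mathcal O$, and the second is symmetric positive semidefinite. Hence $\mathcal W(A)\subset\mathcal O$. ■

**Theorem 4.3** *Let $0<\mu<1$, let $\varphi$ be as above, and suppose that either*

*(a) $\varphi(t)=a+b\sqrt t$ with $a,b\ge0$ and $\mu<\dfrac{2a}\pi+\dfrac{b^2}4$, or*

*(b) $\limsup_{t\to\infty}\varphi(t)/\sqrt t=\infty$.*

*Then there is $d_*>0$ with the following property. For all parameters of Algorithm 1 with $\underline d<d_*$, there is a real matrix $\tilde A$ with $\mathcal W(\tilde A)\subset\mathcal O$ such that, for $g(x)=\tilde Ax$, the iterates converge to a non-root from a nonempty open set of initial points.*

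**Proof** It suffices to verify the hypotheses of Lemma 4.2. The resulting matrix $A$ is nonsingular, and $\mathcal W(A\oplus I_m)$ is a compact subset of $\mathcal O$ that does not depend on $m\ge1$. Lemma 4.1 with small $\varepsilon$ then gives $\tilde A$.

Let $N\ge3$ be odd and $\Theta=\{2\pi j/N: j\in\mathbb Z,\ |j|<N/2\}$. Given a function $\lambda$ on $\Theta$ with $\lambda(-\theta)=\overline{\lambda(\theta)}$, put

$$\hat\lambda_j=\frac1N\sum_{\theta\in\Theta}\lambda(\theta)e^{\mathrm ij\theta},\qquad Z_{kl}=\hat\lambda_{k-l}.$$

The circulant matrix $Z$ is real and normal, with eigenvalues $\lambda(\theta)$. So $\mathcal W(Z)\subset\mathcal O$ whenever all $\lambda(\theta)$ lie in $\mathcal O$.

(a) The Riemann sums $c_N=\frac1N\sum_\Theta|\sin\theta|$ tend to $2/\pi$. We can thus choose an odd prime $N$, a pair $(a',b')=\nu(a,b)$ with $0<\nu<1$, and $\varepsilon>0$ such that

$$\mu+2\varepsilon<a'c_N+b'^2/4. \tag{16}$$

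With $t=\tan(\theta/2)$, define

$$\lambda(\theta)=\mu+\mathrm ia'\operatorname{sgn}\theta+\frac{b'^2}{4}(t^2+2\mathrm it)+\varepsilon(3-2\cos\theta).$$

Then $\operatorname{Re}\lambda-\mu>b'^2t^2/4$ and $|\operatorname{Im}\lambda|\le a'+b'^2|t|/2\le\nu\varphi(\operatorname{Re}\lambda-\mu)$. Hence $\lambda(\theta)\in\mathcal O$.

We compute $\hat\lambda_j$ term by term. The function $\mathrm i\operatorname{sgn}\theta$, which is the discrete Hilbert transform multiplier up to sign, has coefficients $0$, $-c_N$ and $c_N$ at $j=0,1,-1$. Its other coefficients have modulus at most $\frac1N\sum_\Theta|\sin j\theta|=c_N$, because $N$ is prime.

For $\omega=e^{\mathrm i\theta}$ we have $1-\mathrm it=2/(1+\omega)=\sum_{j=0}^{N-1}(-\omega)^j$. Squaring and using $(-\omega)^N=-1$ gives

$$t^2+2\mathrm it=1-(1-\mathrm it)^2=1+\sum_{j=0}^{N-1}(N-2-2j)(-\omega)^j .$$

The Fourier coefficient of index $j$ is the coefficient of $\omega^{-j}$. For this function it equals $N-1$ at $j=0$, equals $-N$ at $j=1$, and has modulus at most $N-2$ otherwise.

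Altogether,

$$\begin{aligned}
-\hat\lambda_1&=a'c_N+\varepsilon+Nb'^2/4,\\
\hat\lambda_0&=\mu+3\varepsilon+(N-1)b'^2/4,\\
|\hat\lambda_{-1}|&\le|a'c_N-\varepsilon|+(N-2)b'^2/4,\\
|\hat\lambda_j|&\le a'c_N+(N-2)b'^2/4\qquad(j\not\equiv0,\pm1).
\end{aligned}$$

By (16) and $(a',b')\ne(0,0)$, we have $|\hat\lambda_j|<-\hat\lambda_1$ for all $j\not\equiv1$. This is (14) for the standard basis.

(b) Since $\varphi$ is nondecreasing and is not $O(\sqrt t)$ at infinity, some odd $N\ge3$ satisfies $\varphi(N^2/2)>\pi N$. Put $\theta_*=\pi-\pi/N\in\Theta$, and define

$$\lambda(\pm\theta_*)=1-N^2e^{\mp\mathrm i\theta_*}=1+N^2e^{\pm\mathrm i\pi/N},\qquad\lambda(\theta)=1\ \text{ otherwise}.$$

These values lie in $\mathcal O$, because $\operatorname{Re}\lambda(\theta_*)-\mu>N^2/2$ and $|\operatorname{Im}\lambda(\theta_*)|<\pi N$.

Let $v_l$ be the indicator vector of $\{l+1,l+3,\dots,l+N-2\}\subset\mathbb Z_N$. Put $V(\theta)=\omega+\omega^3+\dots+\omega^{N-2}$, where $\omega=e^{\mathrm i\theta}$. Then $V(0)>0$, and $(1+\omega)V(\theta)=-1$ for nonzero $\theta\in\Theta$. So $V$ has no zero on $\Theta$, and the $v_l$ form a basis. Since $|V(\theta_*)|^2=1/(2-2\cos(\pi/N))$,

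$$\Gamma_{kl}=\frac1N\sum_{\theta\in\Theta}\lambda(\theta)|V(\theta)|^2e^{\mathrm i(k-l)\theta}=\langle v_k,v_l\rangle-\frac{N\cos((k-l-1)\theta_*)}{1-\cos(\pi/N)} .$$

Here $\langle v_{l+1},v_l\rangle=0$ and $0\le\langle v_k,v_l\rangle<N$. Also $|\cos j\theta_*|\le\cos(\pi/N)$ for $j\not\equiv0$. For $k\ne l+1$ we conclude that

$$|\Gamma_{kl}|<N+\frac{N\cos(\pi/N)}{1-\cos(\pi/N)}=-\Gamma_{l+1,l},$$

which is (14). ■

**Remark 4.4** Case (a) with $b=0$ shows that the constant $\pi/2$ in Corollary 3.4 cannot be increased. Case (b) with $\varphi(t)=\epsilon t$ shows that confining the numerical range to a sector about the positive axis does not ensure convergence, however narrow the sector. All the counterexamples are strongly monotone linear systems, so each has a unique root and $\|g\|^2$ has no other stationary point.

## 5. Conclusions

The algorithm `dfnwt` can recover from ascent directions without approximating the Jacobian. For Jacobians with numerical range in $\mathcal R(\mu,a,b)$ on a bounded level set, it converges R-linearly when $\mu-\underline d>2a/\pi+b^2/4$. With the scaling $0<\mu<1$, small $\underline d$ and unrestricted dimension, it can fail whenever $\mu<2a/\pi+b^2/4$, and also whenever the concave boundary of the region outgrows every parabola.

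The results do not decide the band $0\le\mu-2a/\pi-b^2/4\le\underline d$, and we have not tried to optimize the rate in (11). The counterexamples may have large dimension and a large symmetric part. The thresholds in a fixed dimension, or under a fixed bound on $\|J\|$, remain open.
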